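# Minimax AUC Fairness at the Global Optimum: An Approximation Scheme for Any Number of Groups With a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax AUC fairness asks for a scoring function whose smallest intra-group or inter-group AUC is as large as possible. The existing guarantee for this problem concerns stationary points of a surrogate loss. In this paper, we determine the complexity of approximating the true objective globally. We prove that random monotone post-processing compresses any score to $\exp\exp(O(1/\epsilon))$ levels, regardless of the number of groups, while its worst group-level AUC drops by at most $\epsilon$. This yields an algorithm that finds an $\epsilon$-optimal randomized scorer in time $\exp\exp\exp(O(1/\epsilon))\cdot N^{O(1)}$ on inputs of size $N$. Both bounds are optimal up to the constant in the top exponent, the first unconditionally and the second under the Exponential Time Hypothesis (ETH). Under ETH, the smallest error attainable in polynomial time is therefore $\Theta(1/\log\log\log N)$. The inter-group AUCs are what make the scheme possible: without them, the problem is NP-hard to approximate within an absolute constant.

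## 1 Introduction

Risk scores order applicants, patients and defendants, and the area under the ROC curve (AUC) is the usual measure of how well they do so. A high overall AUC can hide two kinds of harm. The positives of a group may be ranked poorly against the negatives of the same group, which the *intra-group* AUC detects. They may also be ranked poorly against the negatives of another group, which the *inter-group* AUC detects (Beutel et al. 2019; Kallus and Zhou 2019).

Yang, Ko, Varshney and Ying (2023) proposed to treat both harms at once by maximizing the smallest of all these AUCs. They replace the ranking indicator with a smooth loss and prove that a stochastic descent–ascent method approaches a stationary point. This leaves open how close one can get to the optimum of the original objective.

The difficulty remains even when the distribution is known and every scoring function is allowed. In that setting, ordinary AUC maximization is solved by sorting, and minimax fair classification is a linear program. Minimax AUC with $k$ groups is instead a minimum of $k^2$ nonconcave quadratic functions, and different pairs of groups can prefer conflicting orders. We study the following question.

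> *How well can the true minimax AUC be optimized when the number of groups is arbitrary?*

We make three contributions.

1. We prove a compression theorem. The number of score levels needed to preserve the worst group-level AUC depends only on the accuracy. It is $\exp\exp(\Theta(1/\epsilon))$ in the worst case.

2. We give an approximation scheme for the global optimum whose running time is a fixed polynomial in the input size, and hence in $k$. It can also enforce a floor on the overall AUC. It extends to any model class with a cost-sensitive learning oracle, with a generalization bound.

3. We prove that the triple-exponential dependence of the scheme on $1/\epsilon$ is optimal under ETH. We also prove that the intra-group objective alone has no approximation scheme unless P = NP. The proposal to include both kinds of AUC thus changes the approximability of the problem.

### Related Work

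**Optimizing AUC-Based Fairness.** Narasimhan et al. (2020) and Vogel, Bellet and Clémençon (2021) train rankers under relaxed pairwise fairness criteria. Yao, Lin and Yang (2023) obtain convergence guarantees, global for linear models, after replacing each AUC with a quadratic surrogate. Wu et al. (2025) treat noisy group labels and also train on a surrogate. Cui et al. (2023) work with the true AUCs. They merge fixed within-group orders by a dynamic program with one dimension per group, and give a faster iterative variant. We know of no earlier approximation scheme for the true minimax AUC with an unbounded number of groups.

**The Minimax Principle.** Martinez, Bertran and Sapiro (2020) and Diana et al. (2021) study minimax fairness for classification, where each group's risk is linear in a randomized classifier. Our use of a cost-sensitive oracle follows Agarwal et al. (2018). In robust testing, Huber and Strassen (1973) obtain a single optimal likelihood ratio for families generated by 2-alternating capacities. Families of group distributions need not have that structure.

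**Complexity and Techniques.** Zhou and Skiena (2023) prove that AUC maximization over linear scorers is NP-hard. Our lower bounds do not restrict the scorer. Movahhedrad, Hasani Balyani and Mousavi Davoudi (2026) realize prescribed matrices of cross-group AUC differences to study the exact complexity of comparing two fixed scores. Lower bounds on the running time of approximation schemes were developed by Marx (2007); see Cáceres, Kisfaludi-Bak and Odak (2026) for recent work. Marx and Mitsou (2016) prove a triple-exponential lower bound for an exact parameterized problem.

Our piercing lemma adapts the duality argument of Alon (1998) for $d$-intervals, which builds on Alon and Kleitman (1992). The use of a long chain of partitions is inspired by strong regularity (Alon et al. 2000). The lower bound uses Reed–Solomon codes.

## 2 The Minimax AUC Problem With Many Groups

Let $X\in\mathcal X$ be the features, $Y\in\{\pm1\}$ the label and $Z\in[k]$ the group. Write $P_i$ and $Q_i$ for the laws of $X$ among the positives and the negatives of group $i$. Write $P_0$ and $Q_0$ for the corresponding laws in the whole population. Our upper bounds use no relation among these $2k+2$ laws, so they also cover overlapping groups.

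A *scorer* $f$ assigns to each $x$ a law on $\mathbb R$, and every individual's score is drawn independently. The scorer sees only $X$, which may or may not reveal $Z$. Let $fP$ be the law of the score when $X\sim P$. For independent $S\sim\mu$ and $S'\sim\nu$, put
$$\omega(\mu,\nu)=\mathbb E\,\mathrm{sgn}(S-S'),\qquad \omega_f(P,Q)=\omega(fP,fQ).$$
Both forms are bilinear and skew-symmetric. We break ties at random, so that
$$\mathrm{AUC}_{i,j}(f)=\frac{1+\omega_f(P_i,Q_j)}2,\qquad \mathrm{AUC}(f)=\mathrm{AUC}_{0,0}(f).$$
The minimax AUC problem is
$$V^*=\sup_f V(f),\qquad V(f)=\min_{i,j\in[k]}\mathrm{AUC}_{i,j}(f). \tag{1}$$
Restricting the minimum to $i=j$ defines $V_{\rm intra}(f)$ and $V^*_{\rm intra}$.

An *instance* consists of a finite set $\mathcal X$ and rational laws on it, such as the empirical laws of a sample. Its encoding length is $N$.

Let $\mathcal F$ be a class of real functions on $\mathcal X$. An *$\mathcal F$-scorer* draws a member of $\mathcal F$ afresh for each individual. This includes the deterministic members of $\mathcal F$. Put
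$$\mathcal F_m=\{g\circ h:\ h\in\mathcal F,\ g:\mathbb R\to[m]\text{ nondecreasing}\}.$$
A *cost-sensitive oracle* takes costs $c(x,l)$ and returns a minimizer of $\sum_x c(x,h(x))$ over $h\in\mathcal F_m$. When $\mathcal F$ contains all functions, the oracle just picks the cheapest level at each point, and we recover (1).

Finally, let $d_K$ be the Kolmogorov distance. For every nondecreasing $g$,
$$|\omega(g\mu,g\nu)-\omega(g\mu',g\nu')|\le 2d_K(\mu,\mu')+2d_K(\nu,\nu'). \tag{2}$$
This holds because $\mathrm{sgn}(g(\xi)-g(\xi'))$ is monotone in each argument and takes values in $[-1,1]$.

## 3 Approximation Algorithm With Global Guarantee

Cutting a score at $O(1/\epsilon)$ quantiles of every group preserves all its AUCs, but uses $O(k/\epsilon)$ levels. Our first result removes the dependence on $k$.

**Theorem 1 (Compression).** *For every $\epsilon\in(0,1)$ there is $m=\exp\exp(O(1/\epsilon))$ with the following property. For any number of groups, any laws and any scorer $f$, there is a random nondecreasing map $G:\mathbb R\to[m]$, drawn independently for each individual, such that*
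$$V(G\circ f)\ge V(f)-\epsilon,\qquad \mathrm{AUC}(G\circ f)\ge \mathrm{AUC}(f)-\epsilon.$$

The proof is in Appendix A. Its main step exchanges the negatives of two pairs of groups. Suppose that $(i,j)$ and $(i',j')$ look alike under a coarse partition of the score axis, and that both reach the value $V(f)$ only through comparisons hidden by that partition. Those comparisons must then occur in overlapping places. Otherwise they would cancel in the average of $\mathrm{AUC}_{i,j'}$ and $\mathrm{AUC}_{i',j}$, and that average would fall below $V(f)$.

A bounded number of new cuts therefore makes progress on all such pairs at once. Refinement can hurt other pairs, but each pair suffers only a bounded total loss over all rounds. Independent noise at many scales then averages over the rounds.

Once the number of levels is bounded, we can enumerate the *set* of rounded score laws that occur among the positives. We do not need to guess which group has which law. Represent a scorer with levels in $[m]$ by its table of probabilities $T\in\mathbb R^{\mathcal X\times[m]}$, and let $\mathcal K$ be the convex hull of the tables of $\mathcal F_m$.

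---

**Algorithm 1: GlobalMinimaxAUC**

1. **Inputs:** an instance, an accuracy $\epsilon$ and a utility floor $\kappa\in[0,1]$.
2. Let $r$ be the least power of two with $r\ge 11/\epsilon$, and let $m=2^{16^r}$.
3. Let $\mathcal N$ be the set of laws on $[m]$ whose masses are multiples of $1/r$.
4. For each nonempty $\mathcal A\subseteq\mathcal N$ and each $a_0\in\mathcal N$, maximize $w$ over $T\in\mathcal K$ and $p_1,\dots,p_k\in\mathrm{conv}\,\mathcal A$, subject to
$$\begin{aligned}
&d_K(TP_i,p_i)\le 1/r, &&\omega(a,TQ_i)\ge w \quad(i\in[k],\ a\in\mathcal A),\\
&d_K(TP_0,a_0)\le 1/r, &&\omega(a_0,TQ_0)\ge 2\kappa-1-3/r.
\end{aligned}$$
5. **Output:** the table $T$ that attains the largest $w$.

---

Each problem in Line 4 is a linear program.

**Theorem 2 (Global guarantee).** *Suppose some $\mathcal F$-scorer has overall AUC at least $\kappa$. Then Algorithm 1 returns an $\mathcal F_m$-scorer $T$ with $\mathrm{AUC}(T)\ge\kappa-\epsilon$ and*
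$$V(T)\ge\sup\{V(f):\ f\text{ an }\mathcal F\text{-scorer},\ \mathrm{AUC}(f)\ge\kappa\}-\epsilon.$$
*It uses $\exp\exp\exp(O(1/\epsilon))\cdot N^{O(1)}$ time and oracle calls. In particular, problem (1) can be solved to additive error $\epsilon$ in this time without an oracle.*

The sample size does not depend on the number of levels.

**Corollary 1 (Generalization).** *Suppose the sets $\{h>t\}$ and $\{h\ge t\}$, for $h\in\mathcal F$ and $t\in\mathbb R$, form a class of VC dimension $d$ satisfying the usual measurability conditions. Run Algorithm 1 with $\kappa=0$ on $O((d+\log(2k/\delta))/\epsilon^2)$ independent samples from each law. With probability at least $1-\delta$, the population value of the output satisfies $V(T)\ge V(f)-2\epsilon$ for every $\mathcal F$-scorer $f$.*

Both proofs are in Appendix B.

**Remark 1 (Deterministic scores).** Suppose every point has mass at most $\alpha$ under every law of the instance. Draw one score for each point, independently, and freeze it. Each AUC keeps its expectation, and the squares of its bounded differences sum to at most $4\alpha$. By McDiarmid's inequality, the probability that some AUC drops by more than $\epsilon$ is at most $(k^2+1)e^{-\epsilon^2/(2\alpha)}$. Randomization is therefore unnecessary once $\alpha$ is a small multiple of $\epsilon^2/\log(2k)$.

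**Remark 2 (Scope).** Algorithm 1 settles a complexity question and is not a practical training method. For few groups, it is faster to use $O(k/\epsilon)$ quantile cuts and guess each group's rounded law, which takes $(k/\epsilon)^{O(k/\epsilon)}$ linear programs.

## 4 Matching Lower Bounds

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$ (Impagliazzo, Paturi and Zane 2001). In this section all scorers are allowed, the features need not reveal the group, and $k$ grows with the instance.

**Theorem 3 (Optimality).** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every sufficiently small $\epsilon$, there is an instance on which every scorer with $V(f)\ge V^*-\epsilon$ uses at least $\exp\exp(c/\epsilon)$ score values.*

*(b) It is NP-hard to estimate $V^*$ within $c/\log\log N$.*

*(c) Under ETH, no algorithm estimates $V^*$ within a given $\epsilon$ in time $\exp\exp\exp(c/\epsilon)\cdot N^{O(1)}$. Under ETH, no polynomial-time algorithm estimates it within $c/\log\log\log N$.*

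The value of an explicit table is easy to compute, so these bounds also apply to finding a scorer. For a large constant $C$, Theorem 2 runs in polynomial time with $\epsilon=C/\log\log\log N$. Hence, under ETH, the best polynomial-time error is $\Theta(1/\log\log\log N)$.

**Theorem 4 (Intra-group AUCs alone).** *There is an absolute constant $\epsilon_0>0$ such that estimating $V^*_{\rm intra}$ within $\epsilon_0$ is NP-hard.*

The proofs are in Appendix C. Under the intra-group objective, each constraint of a formula can be given its own group. Under (1), the positives of one constraint are also compared with the negatives of every other. We protect each constraint from these extra comparisons by giving it an address. A recursive code squares the number of available addresses in each round while adding only $O(\epsilon)$ to the error.

## 5 Conclusion

For any number of groups, the true minimax AUC can be approximated globally in polynomial time at every fixed accuracy. The required number of score levels is doubly exponential in $1/\epsilon$, and under ETH the required time is triply exponential. The scheme depends on comparing every group's positives with every group's negatives. One direction for future work is to find natural assumptions on the group distributions under which the compression, and hence the algorithm, becomes practical.

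---

# Appendix

## A Compression Analysis

Fix a power of two $r\ge2$. Put $\mu_i=fP_i$, $\nu_j=fQ_j$ and $v=\min_{i,j\in[k]}\omega(\mu_i,\nu_j)$.

**Removing ties.** Let $\bar\mu$ be the average of all $2k+2$ score laws. Apply the random nondecreasing map
$$\xi\mapsto\bar\mu((-\infty,\xi))+U\bar\mu(\{\xi\}),\qquad U\sim\mathrm{Unif}[0,1].$$
It sends $\bar\mu$ to the uniform law, so it makes every score law atomless. It preserves strict comparisons almost surely and breaks ties symmetrically, so it preserves every $\omega(\mu_i,\nu_j)$. We may thus assume that all score laws are atomless.

**Discretization.** Let $C_0$ consist of $r-1$ points that divide $\mu_0$ into intervals of mass $1/r$. For $i,j\in[k]$, choose points $x^i_1<\dots<x^i_r$ and $y^j_1<\dots<y^j_r$ whose uniform laws $\hat\mu_i,\hat\nu_j$ are within Kolmogorov distance $1/r$ of $\mu_i,\nu_j$. The quantiles of levels $(a-\frac12)/r$ achieve distance $1/(2r)$. After a small perturbation, we may therefore take all $2kr$ points to be distinct and outside $C_0$.

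Let $\Omega$ be the set of these points. A *cut* is a real number outside $\Omega$. By (2),
$$\hat v:=\min_{i,j\in[k]}\omega(\hat\mu_i,\hat\nu_j)\ge v-4/r.$$

For a pair $u=(i,j)\in[k]^2$ and a comparison $e=(a,b)\in[r]^2$, let $\sigma_e(u)=\mathrm{sgn}(x^i_a-y^j_b)$. Let $I_e(u)$ be the open interval between $x^i_a$ and $y^j_b$. The symbols $\mathbb E_e$ and $\Pr_e$ refer to a uniformly random comparison.

The first lemma is the only step that needs the minimum in (1) to range over all pairs.

**Lemma A.1 (Exchange).** *If $\sigma_e(u)=\sigma_e(u')=\sigma_e$ for all $e$, then*
$$\hat v\le\mathbb E_e\big[\sigma_e\,\mathbb I[I_e(u)\cap I_e(u')\ne\emptyset]\big].$$

*Proof.* Write $u=(i,j)$ and $u'=(i',j')$. If the two intervals meet, then $\mathrm{sgn}(x^i_a-y^{j'}_b)$ and $\mathrm{sgn}(x^{i'}_a-y^j_b)$ both equal $\sigma_e$. If they are disjoint, these two signs are opposite. The right side therefore equals $\frac12[\omega(\hat\mu_i,\hat\nu_{j'})+\omega(\hat\mu_{i'},\hat\nu_j)]$. ∎

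**Lemma A.2 (Piercing).** *Let $\mathcal V\subseteq[k]^2$ be nonempty and let $E\subseteq[r]^2$. Suppose that*
$$\Pr_e[e\in E,\ I_e(u)\cap I_e(u')\neq\emptyset]\ge\gamma\quad\text{for all }u,u'\in\mathcal V.$$
*Then there is a set $C$ of at most $r^3$ cuts such that*
$$\Pr_e[e\in E,\ I_e(u)\cap C\ne\emptyset]\ge\gamma/2-1/r\quad\text{for all }u\in\mathcal V.$$

*Proof.* Fix $\rho>0$ smaller than every gap of $\Omega$, and let $l_e(u)=\inf I_e(u)+\rho$. This is a cut. Define
$$M(u,u')=\Pr_e[e\in E,\ l_e(u')\in I_e(u)].$$
If $I_e(u)$ and $I_e(u')$ meet, then $l_e(u')\in I_e(u)$ or $l_e(u)\in I_e(u')$. Hence $M(u,u')+M(u',u)\ge\gamma$, and $\pi^\top M\pi\ge\gamma/2$ for every law $\pi$ on $\mathcal V$. By the minimax theorem, some law $\pi$ satisfies $\mathbb E_{u'\sim\pi}M(u,u')\ge\gamma/2$ for all $u$.

Let $\pi_e$ be the law of $l_e(u')$ for $u'\sim\pi$. Let $C$ contain the lower quantiles of levels $1/r,2/r,\dots,1$ of every $\pi_e$. An interval that misses $C$ has $\pi_e$-mass at most $1/r$. Thus
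$$\gamma/2\le\mathbb E_e\big[\mathbb I[e\in E]\,\pi_e(I_e(u))\big]\le\Pr_e[e\in E,\ I_e(u)\cap C\ne\emptyset]+1/r.\qquad∎$$

**The chain of partitions.** We construct sets of cuts $C_0\subseteq C_1\subseteq\cdots$. Write
$$g_t(\xi)=|\{c\in C_t:c<\xi\}|,\qquad \tau_e(u)=\min\{t:I_e(u)\cap C_t\neq\emptyset\},$$
with $\min\emptyset=\infty$.

Sort the $2r$ points of a pair $u$ as $\zeta_1<\dots<\zeta_{2r}$. A *landmark of order $d\ge0$* is a rank in $[2r]$ divisible by $\max\{1,2r/2^d\}$. There are at most $2^d$ of them, and each is also a landmark of every higher order. If the endpoints of $I_e(u)$ have ranks $p_1<p_2$, let $d_e(u)$ be the least order of a landmark in $[p_1,p_2]$.

If $d_e(u)>d$, both endpoints lie in the same one of $2^d$ consecutive blocks of $2r/2^d$ ranks. Each block contains at most $(r/2^d)^2$ comparisons. Hence $\Pr_e[d_e(u)>d]\le2^{-d}$, and
$$\mathbb E_e\,d_e(u)\le2. \tag{3}$$

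Given $C_0,\dots,C_t$, the *code of $u$ at time $t$* records three things:

1. which ranks belong to $x$-points and which to $y$-points;
2. for each gap $(\zeta_q,\zeta_{q+1})$, the first $s\le t$ for which it meets $C_s$, or that there is no such $s$;
3. for each $s\le t$ and each landmark $p$ of order $t-s$, the value $g_s(\zeta_p)$.

Item 3 records few locations in the recent, large partitions. This is what gives the sharp size bound below.

The code determines $\sigma_e(u)$, $d_e(u)$ and $\min\{\tau_e(u),t+1\}$ for every $e$. For each class $\mathcal V$ of pairs with the same code, apply Lemma A.2 with $E=\{e:\tau_e>t\}$ and the largest admissible $\gamma$. Adding all the resulting cuts to $C_t$ defines $C_{t+1}$.

**Lemma A.3.** *If $u$ and $u'$ have the same code at time $t$ and $\tau_e+d_e\le t$, then $I_e(u)\cap I_e(u')\neq\emptyset$.*

*Proof.* Put $s=\tau_e$, and let $p_1<p_2$ be the ranks of the endpoints. There is a landmark $p\in[p_1,p_2]$ of order $t-s$. By item 2, there is $q$ with $p_1\le q<p_2$ such that the $q$-th gap meets $C_s$ for both pairs.

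If $q<p$, then for each pair the largest cut of $C_s$ below $\zeta_p$ lies in $I_e$. By item 3, this is the same cut for both pairs. If $q\ge p$, use the smallest cut of $C_s$ above $\zeta_p$ instead. ∎

**Lemma A.4 (Bounded total loss).** *For every $u=(i,j)\in[k]^2$ there are numbers $\Delta_t(u)\ge0$ with $\sum_t\Delta_t(u)\le4$ such that*
$$\omega(g_t\mu_i,g_t\nu_j)\ge v-10/r-\Delta_t(u)\quad\text{for all }t\ge0.$$

*Proof.* Put
$$\omega_t=\omega(g_t\hat\mu_i,g_t\hat\nu_j)=\mathbb E_e\big[\sigma_e\mathbb I[\tau_e\le t]\big],\qquad \beta_t=\Pr_e[\tau_e\le t<\tau_e+d_e].$$
Both are constant on the class $\mathcal V$ of $u$ at time $t$.

Apply Lemma A.1 to any $u',u''\in\mathcal V$. A comparison with $\tau_e+d_e\le t$ contributes exactly $\sigma_e$, by Lemma A.3. A comparison with $\tau_e\le t<\tau_e+d_e$ contributes at most $\sigma_e+1$. Therefore
$$\Pr_e[\tau_e>t,\ I_e(u')\cap I_e(u'')\neq\emptyset]\ge\hat v-\omega_t-\beta_t.$$
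By the construction of $C_{t+1}$,
$$\Pr_e[\tau_e(u)=t+1]\ge\tfrac12(\hat v-\omega_t-\beta_t)-1/r.$$
Set $\Delta_t(u)=\beta_t+2\Pr_e[\tau_e(u)=t+1]$. Then $\omega_t\ge\hat v-2/r-\Delta_t(u)$. The stated inequality follows from $\hat v\ge v-4/r$ and (2).

Finally, $\sum_t\beta_t\le\mathbb E_e d_e(u)\le2$ by (3), and the events $\{\tau_e(u)=t+1\}$ are disjoint. Hence $\sum_t\Delta_t(u)\le4$. ∎

**Lemma A.5 (Size).** *We have $r(|C_{r-1}|+1)\le2^{16^r}$.*

*Proof.* Let $H_t=\log_2(|C_t|+1)$. For $t\le r-2$, the number of codes is at most
$$4^r\,r^{2r}\prod_{s\le t}(|C_s|+1)^{2^{t-s}}.$$
This bound is at least $|C_t|+1$, and each code adds at most $r^3$ cuts. Since $\log_2((r^3+1)4^rr^{2r})\le4r^2$, we obtain
$$H_{t+1}\le4r^2+\sum_{s\le t}2^{t-s}H_s.$$
As $H_0=\log_2 r$, induction gives $H_t\le4r^2\cdot4^t$ for $t\le r-1$. Thus $\log_2r+H_{r-1}\le r+r^24^r\le16^r$. ∎

Lemma A.4 shows that a random partition from the chain works if all individuals share it. The next lemma obtains the same effect from independent randomness.

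**Lemma A.6 (Noise).** *There are a random nondecreasing map $G$ with at most $r(|C_{r-1}|+1)$ possible values, and weights $w_0,\dots,w_{r-1}\in[0,2/r]$ summing to one, such that for all laws $\mu,\nu$,*
$$\omega(G\mu,G\nu)=\sum_{t=0}^{r-1}w_t\,\omega(g_t\mu,g_t\nu).$$

*Proof.* Let $B=4|C_{r-1}|+1$, let $J$ be uniform on $\{0,\dots,r-1\}$, and put
$$\phi=\sum_{t=0}^{r-1}B^{-t}g_t,\qquad G(\xi)=\phi(\xi)+B^{-J}.$$
The function $\phi$ is constant on the cells of $g_{r-1}$, which bounds the number of values.

Fix $\xi\ge\xi'$, with independent noise indices $J,J'$. Let $\tau$ be the first $t\le r-1$ with $g_t(\xi)>g_t(\xi')$. If there is none, put $\tau=\infty$; in that case $\phi(\xi)=\phi(\xi')$. Otherwise
$$B^{-\tau}\le\phi(\xi)-\phi(\xi')\le2|C_{r-1}|B^{-\tau}<\tfrac12B^{1-\tau}.$$

Condition on $J\ne J'$ and $\min\{J,J'\}=t$. The difference of the two noises is then symmetric, and its absolute value lies in $[\frac12B^{-t},B^{-t})$. If $\tau\le t$, the noisy scores compare with sign $+1$. If $\tau>t$, they compare as the noises do, with mean sign $0$. In both cases the conditional mean sign is $\mathrm{sgn}(g_t(\xi)-g_t(\xi'))$.

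On the event $J=J'$, the sign is $\mathrm{sgn}(g_{r-1}(\xi)-g_{r-1}(\xi'))$. Integrating over $\xi,\xi'$ proves the identity, with $w_t=2(r-1-t)/r^2$ for $t\le r-2$ and $w_{r-1}=1/r$. ∎

**Theorem A.7 (Theorem 1 restated).** *There is a random nondecreasing map $G:\mathbb R\to[2^{16^r}]$ such that*
$$\min_{i,j\in[k]}\omega(G\mu_i,G\nu_j)\ge v-18/r,\qquad \omega(G\mu_0,G\nu_0)\ge\omega(\mu_0,\nu_0)-1/r.$$

*Proof.* After removing ties, apply the map of Lemma A.6 and relabel its values in increasing order. Lemma A.5 bounds their number. Lemma A.4 gives
$$\omega(G\mu_i,G\nu_j)\ge v-\frac{10}r-\frac2r\sum_t\Delta_t(u)\ge v-\frac{18}r.$$
Every cell of every $g_t$ has $\mu_0$-mass at most $1/r$. Independent draws from $\mu_0$ and $\nu_0$ thus share a cell with probability at most $1/r$, which gives the second inequality. ∎

Theorem 1 follows by taking $r$ to be the least power of two with $r\ge9/\epsilon$.

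## B Analysis of Algorithm 1

*Proof of Theorem 2.* By (2), every feasible solution in Line 4 satisfies
$$\omega_T(P_i,Q_j)\ge\omega(p_i,TQ_j)-2/r\ge w-2/r,\qquad \omega_T(P_0,Q_0)\ge2\kappa-1-5/r.$$

Now let $f$ be an $\mathcal F$-scorer with $\mathrm{AUC}(f)\ge\kappa$, and put $v=2V(f)-1$. Let $T'=G\circ f$, with $G$ from Theorem A.7. This is a mixture of members of $\mathcal F_m$, so $T'\in\mathcal K$.

For $0\le i\le k$, round the distribution function of $T'P_i$ down to multiples of $1/r$. This gives $a_i\in\mathcal N$ with $d_K(T'P_i,a_i)\le1/r$. Take this $a_0$, together with $\mathcal A=\{a_1,\dots,a_k\}$ and $p_i=a_i$. By (2), $T'$ is feasible with $w=v-20/r$. The output therefore satisfies
$$V(T)\ge V(f)-11/r,\qquad \mathrm{AUC}(T)\ge\kappa-5/(2r).$$

Since $|\mathcal N|\le m^r$, there are at most $m^r2^{m^r}=\exp\exp\exp(O(1/\epsilon))$ programs. When $\mathcal F$ contains all functions, $\mathcal K$ is the set of stochastic matrices, and each program has explicit size polynomial in $N$ and $m^r$.

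For general $\mathcal F$, we use two results of Grötschel, Lovász and Schrijver (1988, Chapter 6) on rational polyhedra with a known bound on the encoding length of their vertices or facets. Linear optimization and separation are equivalent in oracle-polynomial time. Also, a rational point of such a polytope can be written as a convex combination of vertices in oracle-polynomial time.

The cost-sensitive oracle optimizes over the $0/1$ polytope $\mathcal K$. We can therefore separate over $\mathcal K$, solve each program, and decompose the output into vertices. One more oracle call per vertex recovers a member of $\mathcal F_m$ with that table. ∎

*Proof of Corollary 1.* For a class of sets of VC dimension $d$, a sample of size $O((d+\log(1/\delta))/\epsilon^2)$ estimates all their probabilities within $\epsilon/4$, with probability at least $1-\delta$ (Talagrand 1994). Apply this to each law, with a union bound.

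Every nontrivial superlevel set of a member of $\mathcal F_m$ has the form $\{h>t\}$ or $\{h\ge t\}$ with $h\in\mathcal F$. The distribution function of a mixture is the average of the distribution functions. Hence the empirical and population score laws are within Kolmogorov distance $\epsilon/4$, simultaneously for all $\mathcal F$-scorers and $\mathcal F_m$-scorers. By (2), their empirical and population AUCs differ by at most $\epsilon/2$. Theorem 2 completes the proof. ∎

## C Lower Bound Analysis

We identify a point with its point mass, and a linear order with an injective deterministic scorer. Any two finite nonempty lists of positive and negative laws define an instance: repeat entries until both lists have the same length $k$, and take $(Y,Z)$ uniform.

A *rectangle* on a finite set $X$ consists of two finite nonempty sets $\mathcal P,\mathcal Q$ of rational laws and a rational threshold $\theta\in[-1,1]$. It asks that $\omega_f(p,q)\ge\theta$ for all $p\in\mathcal P$ and $q\in\mathcal Q$. We first merge a constant number of rectangles into one instance.

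**Lemma C.1.** *Fix $K$. Given rectangles $(\mathcal P_a,\mathcal Q_a,\theta_a)$ on $X$ for $a\in[K]$, one can construct in polynomial time a number $v$ and lists of positive and negative laws on a superset of $X$. Some positive–negative pairs are designated* base pairs*, and each $(a,p,q)$ with $p\in\mathcal P_a$ and $q\in\mathcal Q_a$ has a designated* test pair*. The following hold.*

*(i) Every linear order on $X$ extends to one under which all pairs have $\omega\ge v$, except the test pairs with $\omega(p,q)<\theta_a$.*

*(ii) If a scorer $f$ has $\omega_f\ge v-\eta$ on all base pairs and on the test pair of $(a,p,q)$, then $\omega_f(p,q)\ge\theta_a-O_K(\eta)$.*

*Proof.* Add $M=5(K+1)$ anchor points $1,\dots,M$. Evaluate $\omega$ on them in their natural order, and extend it bilinearly to signed measures. Let $Q_*$ be uniform on the anchors, let $P_*(i)$ be proportional to $i$, and put $v=\omega(P_*,Q_*)\in(0,1)$.

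For $a=0,\dots,K$, define signed measures on the anchors $5a+1,\dots,5a+5$ by
$$\alpha_a=(1,-3,3,-1,0),\qquad\alpha'_a=(0,1,-3,3,-1).$$
They annihilate polynomials of degree at most two. The function $i\mapsto\omega(i,Q_*)$ is affine and $i\mapsto\omega(P_*,i)$ is quadratic, so $\omega(\alpha'_a,Q_*)=\omega(P_*,\alpha_a)=0$. Direct calculation gives $\omega(\alpha'_a,\alpha_b)=5\,\mathbb I[a=b]$.

For a matrix $\Theta$ with entries in $[-1,1]$, set
$$U_a=P_*+\rho\alpha'_a,\qquad W_b=Q_*+\frac\rho5\sum_{a=0}^K\Theta_{ab}\alpha_a.$$
Then $\omega(U_a,W_b)=v+\rho^2\Theta_{ab}$. Choose a rational $\rho\in(0,1)$, depending only on $K$, so small that for every such $\Theta$ these are probability vectors satisfying
$$U_0(i)\ge\rho,\qquad c_{ij}:=U_0(i)W_0(j)-U_0(j)W_0(i)\ge\rho\quad(i>j).$$
This is possible because all the masses and all the $c_{ij}$ are strictly positive at $\rho=0$.

Put $\delta=\rho^2/10$. Set $\Theta_{ab}=1$ for $a\ne b$, and define the diagonal by
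$$(1-\delta)(v+\rho^2\Theta_{00})+\delta=v,\qquad(1-\delta)^2(v+\rho^2\Theta_{aa})+\delta^2\theta_a=v\quad(a\ge1).$$
The diagonal entries have absolute value at most $2\delta/((1-\delta)^2\rho^2)<1$. The laws of the instance are as follows.

| Type | Positive laws | Negative laws |
|---|---|---|
| $0$ | $U_0$ | $(1-\delta)W_0+\delta x$, for $x\in X$ |
| $a\ge1$ | $(1-\delta)U_a+\delta p$, for $p\in\mathcal P_a$ | $(1-\delta)W_a+\delta q$, for $q\in\mathcal Q_a$ |

The base pairs are those of type $(0,0)$. The test pairs are those of type $(a,a)$ with $a\ge1$.

For (i), put the anchors in their natural order above all of $X$. A pair of different types has value at least $v+\rho^2-4\delta\ge v$. A base pair has value exactly $v$. In a test pair, the two terms that compare anchors with $X$ cancel, so its value is
$$v+\delta^2(\omega(p,q)-\theta_a). \tag{4}$$

For (ii), the base pair of $x$ gives
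$$(1-\delta)\sum_{i>j}c_{ij}(1-\omega_f(i,j))+\delta\sum_iU_0(i)(1-\omega_f(i,x))\le\eta.$$
All terms are nonnegative. Every comparison involving an anchor is therefore within $O_K(\eta)$ of its value in (i). Hence (4) holds for $f$ up to $O_K(\eta)$, and dividing by $\delta^2$ proves the claim. ∎

Next we allow signed sums of comparisons. A *rule of length $\ell$* on $X$ consists of a finite nonempty index set $E$, maps $p_s,q_s:E\to X$ and signs $w_s\in\{\pm1\}$ for $s\in[\ell]$, and an integer $\theta\in[-\ell,\ell]$. Write
$$R_f(e,e')=\sum_{s=1}^{\ell}w_s\,\omega_f(p_s(e),q_s(e')).$$
The rule holds *fully* if $R_f(e,e')\ge\theta$ for all $e,e'\in E$. It holds *diagonally* if this is true whenever $e=e'$. It holds *up to $\eta$* if it holds with $\theta-\eta$ in place of $\theta$.

A *bounded system* has a bounded number of rules, each of bounded length. Its index sets may be large. Implied constants below depend only on these two bounds, which are absolute in our applications.

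**Lemma C.2.** *From a bounded system on $X$, one can construct in polynomial time an instance and a number $v_0$ such that:*

*(i) if some linear order satisfies the system fully, then $V^*\ge v_0$;*

*(ii) every scorer with $V\ge v_0-\eta$ restricts, on a copy of $X$, to a scorer that satisfies the system fully up to $O(\eta)$.*

*There is also such a construction with $V_{\rm intra}$ in place of $V$ and "diagonally" in place of "fully".*

*Proof.* Let $\bar\ell$ be the largest length. Make a copy $X^{s,w}$ of $X$ for each $s\in[\bar\ell]$ and each sign $w$, and fix an order of these copies. Consider three kinds of rectangles:

- For copies $\beta>\beta'$, require $\omega(x^\beta,y^{\beta'})\ge1$ for all $x,y\in X$.
- For $s,s'\in[\bar\ell]$, require $\omega\big(\frac12(x^{s,+}+x^{s',-}),\frac12(y^{s,+}+y^{s',-})\big)\ge0$ for all $x,y\in X$.
- For each rule, require $\omega\big(\frac1\ell\sum_sp_s(e)^{s,w_s},\frac1\ell\sum_sq_s(e')^{s,w_s}\big)\ge\theta/\ell^2$ for all $e,e'\in E$.

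Their number is bounded. Apply Lemma C.1 and put $v_0=(1+v)/2$.

For (i), stack the copies in the fixed order. Use the given order of $X$ inside each $+$ copy and its reverse inside each $-$ copy. The first kind of rectangle then holds. In the other two kinds, comparisons between different copies cancel in pairs. Their left sides therefore equal $0$ and $R(e,e')/\ell^2$, respectively.

For (ii), all rectangles hold up to $O(\eta)$. By the first kind, comparisons between different copies still cancel up to $O(\eta)$. Applying the second kind to $(x,y)$ and to $(y,x)$ gives
$$|\omega(x^{s,+},y^{s,+})+\omega(x^{s',-},y^{s',-})|=O(\eta).$$
Let $f$ be the restriction of the scorer to $X^{1,+}$. It follows that $\omega(x^{s,w},y^{s,w})=w\,\omega_f(x,y)+O(\eta)$ in every copy. The third kind now gives $R_f(e,e')\ge\theta-O(\eta)$.

For the intra-group version, keep the base pairs, all test pairs of the first two kinds, and the test pairs of the third kind with $e=e'$. Make each retained pair a group of its own. For the diagonal statements, both arguments above use only these pairs. ∎

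The next lemma converts diagonal constraints into full ones. It is the source of the doubly logarithmic gap.

**Lemma C.3 (Addressing).** *Consider a bounded system on $X$ whose index sets have size at most $n$, where $n\ge16$. In time polynomial in $n$ and $|X|$, one can construct a bounded system on a superset of $X$ such that:*

*(i) every linear order satisfying the old system diagonally extends to one satisfying the new system fully;*

*(ii) every scorer satisfying the new system diagonally up to $\eta$ satisfies the old system diagonally up to $O(\eta\log\log n)$.*

*Proof.* Define vector spaces over $\mathbb F_5$ by $\Sigma_1=\mathbb F_5$ and $\Sigma_{t+1}=\Sigma_t\times\Sigma_t$. Let $L$ be least with $|\Sigma_L|\ge n$. Then $2\le L=O(\log\log n)$ and $|\Sigma_L|<n^2$.

Consider the tree whose nodes at depth $t\le L$ form the set $D_t=\Sigma_1\times\dots\times\Sigma_t$, with a single root in $D_0$. It has $O(n^4)$ nodes. Add two points $d^-,d^+$ for each node $d$, and write
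$$\chi(d,d')=\omega_f(d^+,d'^-)-\omega_f(d^-,d'^+),\qquad h(d)=\omega_f(d^+,d^-).$$
For every scorer, $\chi(d,d)=2h(d)$ and $h(d)\le1$.

A node of depth $t\ge2$ has the form $d=(g,a,(b,c))$, with $g\in D_{t-2}$ and $a,b,c\in\Sigma_{t-1}$. Define
$$g(d)=g,\qquad\pi_\lambda(d)=(g,\ a+\lambda b+\lambda^2c)\in D_{t-1}\quad(\lambda\in\mathbb F_5).$$
The new system has the following rules. Integer coefficients are obtained by repeating terms.

**(A)** For each of the six nodes of depth at most one, include the rule $h(d)\ge1$, with a singleton index set.

**(B)** Include one rule indexed by all nodes of depth at least two:
$$3\chi(d,d')+2\chi(g(d),g(d'))-\sum_{\lambda\in\mathbb F_5}\chi(\pi_\lambda(d),\pi_\lambda(d'))\ge0.$$

**(C)** For each old rule $R$, with index set $E$, length $\ell$ and threshold $\theta$, fix a surjection $\Sigma_L\to E$. For a leaf $d\in D_L$, let $\iota(d)$ be the image of its last coordinate. Include the following rule, indexed by the leaves:
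$$R_f(\iota(d),\iota(d'))-\ell\,\chi(d,d')\ge\theta-2\ell.$$

These rules have lengths $1$, $20$ and $3\ell$, so the system is bounded.

*Proof of (i).* Extend the order so that each $d^+$ lies immediately above $d^-$. Then $\chi(d,d')=2\,\mathbb I[d=d']$, and (A) holds.

The left side of (B) is zero if $d=d'$ or if $g(d)\ne g(d')$. In the remaining case, $d$ and $d'$ have the same depth and define distinct vector-valued polynomials of degree at most two. These agree at no more than two values of $\lambda$, so (B) holds.

For $d=d'$, rule (C) is an old diagonal inequality. For $d\ne d'$, it holds because $R_f\ge-\ell\ge\theta-2\ell$.

*Proof of (ii).* Let $\bar h_t$ be the average of $h$ over $D_t$. By (A), we have $\bar h_1\ge1-\eta$ and $\bar h_0-\bar h_1\le\eta$.

For $t\ge2$, let $\bar h_t(b,c)$ be the average of $h$ over the nodes of $D_t$ with last coordinate $(b,c)$. Fix $(b,c)$ and average the diagonal of (B) over $g$ and $a$. Each $\pi_\lambda(d)$ is then uniform on $D_{t-1}$, so
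$$3\bar h_t(b,c)+2\bar h_{t-2}-5\bar h_{t-1}\ge-\eta.$$
Suppose that $\bar h_{t-2}-\bar h_{t-1}\le\eta$. Then
$$\bar h_t(b,c)\ge\bar h_{t-1}-\tfrac23(\bar h_{t-2}-\bar h_{t-1})-\tfrac13\eta\ge\bar h_{t-1}-\eta.$$
Averaging over $(b,c)$ gives $\bar h_{t-1}-\bar h_t\le\eta$. By induction, $\bar h_L(b,c)\ge1-L\eta$ for every $(b,c)\in\Sigma_L$.

Thus every $e\in E$ has a leaf $d$ with $\iota(d)=e$ and $h(d)\ge1-L\eta$. The diagonal of (C) at that leaf gives $R_f(e,e)\ge\theta-(2\ell L+1)\eta$. ∎

It remains to encode satisfiability in a way that is sound against randomized scores.

**Lemma C.4.** *From a 3-CNF formula, one can construct in polynomial time a system of two rules, of lengths one and three, with the following properties. If the formula is satisfiable, some linear order satisfies the system diagonally. If some scorer satisfies the system diagonally up to $1/32$, the formula is satisfiable.*

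*Proof.* Create points $o^-,o^+$, and points $x^-,x^+$ for each variable $x$. The first rule requires $\omega_f(z^+,z^-)\ge1$, where $z$ ranges over $o$ and the variables.

Associate the ordered pair $(x^-,o^+)$ with the literal $x$, and $(o^-,x^+)$ with the literal $\neg x$. The second rule is indexed by the clauses. It requires the values of $\omega_f$ on the three pairs of a clause to sum to at least $-1$.

Given a satisfying assignment, put each $z^+$ immediately above $z^-$. Put the points of true variables above those of $o$, and the points of false variables below. True literals then have value $1$ and false literals have value $-1$, so both rules hold.

Conversely, suppose $f$ satisfies both rules diagonally up to $1/32$. Draw independent scores $S_p$ for all points $p$. For a literal $l$ with pair $(p,q)$, put $\alpha(l)=\Pr[S_p\ge S_q]$. The first rule gives $\Pr[S_{z^+}\le S_{z^-}]\le1/32$ for every $z$.

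The events defining $\alpha(x)$ and $\alpha(\neg x)$ are independent, and the cycle
$$S_{x^+}>S_{x^-}\ge S_{o^+}>S_{o^-}\ge S_{x^+}$$
is impossible. Hence $\alpha(x)\alpha(\neg x)\le1/16$. There is therefore an assignment that makes every literal with $\alpha>1/4$ true.

Since $\omega_f(p,q)\le2\alpha(l)-1$, the three values of $\alpha$ in a clause sum to at least $63/64$. One of them exceeds $1/4$, so the assignment satisfies the clause. ∎

*Proof of Theorem 4.* Apply the intra-group version of Lemma C.2 to the system of Lemma C.4. Satisfiable formulas give $V^*_{\rm intra}\ge v_0$. Unsatisfiable formulas give $V^*_{\rm intra}\le v_0-c_0$, for an absolute constant $c_0>0$. Take $\epsilon_0=c_0/3$. ∎

*Proof of Theorem 3.* For (a), take points $x_1,\dots,x_n$ and the single rule whose diagonal inequalities are $\omega_f(x_{i+1},x_i)\ge1$ for $i<n$. Apply Lemma C.3 and then Lemma C.2. The resulting instance has $V^*\ge v_0$. For an absolute constant $c_1>0$, every scorer within $c_1/\log\log n$ of optimal therefore satisfies $\omega_f(x_{i+1},x_i)>3/4$ for all $i<n$, on a copy of these points.

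Suppose such a scorer uses finitely many values. Let $m_i$ be the lower median of the score of $x_i$, which is one of those values. If $m_{i+1}\le m_i$, independence gives $\Pr[S_{x_{i+1}}\le S_{x_i}]\ge1/4$, and hence $\omega_f(x_{i+1},x_i)\le3/4$. Therefore $m_1<\dots<m_n$. Taking $n=\lfloor\exp\exp(c_1/\epsilon)\rfloor$ proves (a) for any $c<c_1$.

For (b) and (c), start from a formula with $n\ge16$ variables. We may assume it has at most $8n^3$ clauses. Apply Lemmas C.4, C.3 and C.2 in this order. This produces in polynomial time an instance of size $n\le N\le n^{O(1)}$ such that
$$\begin{aligned}
V^*&\ge v_0 &&\text{if the formula is satisfiable},\\
V^*&\le v_0-c_2/\log\log n &&\text{otherwise},
\end{aligned} \tag{5}$$
where $c_2>0$ is absolute. Take $c=\min\{c_1/2,\ c_2/6\}$. Then (5) proves (b).

An estimate within $\epsilon=c_2/(3\log\log n)$ distinguishes the two cases of (5). The first algorithm described in (c) would compute such an estimate in time at most
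$$\exp\exp\big(\sqrt{\log n}\big)\cdot n^{O(1)}=2^{n^{o(1)}},$$
contradicting ETH.

Finally, repeat a group until the instance has size $N'=\Theta(e^{\sqrt n})$. This does not change $V^*$, and $\log\log\log N'=\log\log n-O(1)$. A polynomial-time algorithm with error $c/\log\log\log N'$ would then distinguish the two cases of (5), for large $n$, in time $2^{O(\sqrt n)}$. This also contradicts ETH. ∎
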